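\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rad}{\mathfrak{R}_L}
\newcommand{\Lh}{\widehat{L}}

\title{Generalization Bounds for Bootstrapping Diffusion:\\ A Short Proof Using a Mixed Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion denoiser sees each clean sample many times with fresh noise, so its training examples are dependent. Ma (2025) stated generalization error bounds in this setting, both for an ordinary denoiser and for the residual denoiser of bootstrapping diffusion. The original argument combines three martingale estimates, a Rademacher complexity bound, and a partition of a cover. We give a short proof of both bounds, under the same hypotheses and with the same constants. We replace each training example by a fresh one with probability one half, apply the cover once to the resulting sample, and use Hoeffding's lemma. The inequality obtained is stronger than the original: the Rademacher complexity and one of the three failure events disappear. The proof also avoids two incorrect steps in the original argument.
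\end{abstract}

\section{Introduction}

Full-resolution training data for diffusion models are often scarce, while patches and low-resolution copies are plentiful. Bootstrapping diffusion \citep{ma} trains a denoiser on each such partial view and uses the full-resolution data only to learn a residual correction. Its main guarantee is a generalization error bound, stated as Theorem~3 of \citet{ma} for a general denoiser and as Theorem~4 for the residual denoiser.

In this paper, we ask how little is needed to prove that bound. There are two obstacles. First, the $NK$ training examples come from only $N$ independent clean samples. Second, the denoiser class is covered in an empirical metric, so a denoiser that is close to a center on the training inputs may be far from it elsewhere.

We handle both with a \emph{mixed sample}, in which a fair coin decides whether each training example is kept or replaced by a fresh one. The kept examples represent the training loss and the fresh ones represent the population loss. The sample still has $NK$ points, so the cover applies to it, and one center approximates the denoiser on both parts. What remains is a maximum of finitely many bounded sums.

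Our contributions are the following.
\begin{itemize}
\item We prove a bound with no Rademacher term (Theorem~\ref{thm:main}), from one comparison lemma and one Chernoff bound.
\item We deduce Ma's two theorems with their printed constants (Theorems~\ref{thm:general} and~\ref{thm:residual}).
\item In an appendix that these proofs do not use, we examine what changes if the centers of the cover may depend on the sample.
\end{itemize}

\section{Related Work}

The only earlier argument we know for these theorems is that of \citet{ma}. It splits the centers of a cover by their risk and applies Azuma's inequality to three Doob martingales. It then passes twice between empirical and population losses using a Rademacher bound. Two of its steps are incorrect as written. In its Appendix~E, Azuma's inequality gives $\Delta_v^4$ in the exponent, where $\Delta_v^2$ is claimed. In its Appendix~G, symmetrization attaches independent signs to dependent examples, and the resulting bound fails for large $K$ (Example~\ref{ex} below). Our proof shows that the final theorems hold nevertheless.

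Two standard shortcuts prove related statements. The usual Rademacher bound \citep{bm} applies with one sign per clean sample. For $K>1$, that complexity can be much larger than Ma's, which has one sign per noisy example. Alternatively, a union bound suffices if the cover is taken in the supremum norm, as in \citet{oko}, but that is a stronger hypothesis. \citet{birrell25,birrell26} treats the same reuse of clean samples, for unbounded losses, through extensions of McDiarmid's inequality and Rademacher estimates.

Our ingredients have well-known sources. Ghost samples go back to \citet{vc}. Averaging out the ghost sample inside a convex function is used by \citet{panchenko}, and choosing one example from each pair by a coin is used by \citet{sz}. Comparing the risk with a multiple of the empirical risk is the method behind nonexact oracle inequalities \citep{gyorfi,lm}. Conditioning first on the clean samples appears in the work of both Ma and Birrell. What we add is the use of the cover on the mixed sample, together with the clipped loss in~\eqref{eq:sandwich}, which preserves Ma's constants.

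\section{Preliminary}

\subsection{Diffusion models}

Let $\X_{1,0},\dots,\X_{N,0}\in\mathbb{R}^m$ be clean samples with law $p_0$. For $n\le N$ and $k\le K$, draw a time $t_{n,k}$ from a fixed law $\tau$ and a standard Gaussian vector $\boldsymbol{\zeta}_{n,k}$. All these variables are independent. With noise levels $\sigma_t>0$, put
\[
\X_{n,k}=\X_{n,0}+\sigma_{t_{n,k}}\boldsymbol{\zeta}_{n,k},
\qquad
\Z_{n,k}=(\X_{n,k},t_{n,k},\X_{n,0}).
\]
We call $\Z_{n,k}$ an \emph{example} and its first two entries its \emph{input}. The training sample is $\cS=(\Z_{n,k})_{n,k}$. A denoiser is a measurable function $f(x,t;\theta)$ that predicts the clean sample from the input. We write $\mathcal{F}=\{f(\cdot\,;\theta):\theta\in\Theta\}$.

\subsection{Covering numbers}

The empirical distance between two denoisers is given by
\[
d(\theta,c)^2=\frac1{NK}\sum_{n,k}\|f(\X_{n,k},t_{n,k};\theta)-f(\X_{n,k},t_{n,k};c)\|^2 .
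\]

\begin{assumption}\label{as:cover}
For a given $\epsilon>0$, there is a fixed set $\cC\subset\Theta$ of $\cN=\cN(\mathcal{F},\epsilon,d)$ centers such that, almost surely, every $\theta\in\Theta$ has some $c\in\cC$ with $d(\theta,c)\le\epsilon$.
\end{assumption}

This is the cover assumed in Section~5.2 of \citet{ma}, with the two properties used there made explicit. The centers are nonrandom in Ma's Appendix~F, and the distance is taken over the $NK$ inputs in Ma's Appendix~H. Which center is close to a given $\theta$ may depend on the sample. Example~\ref{ex} shows that the stated bound would be false if $\cN$ only counted the balls needed for the realized sample.

\subsection{Notation and additional assumptions}

\begin{assumption}[Assumption~2 of \citealp{ma}]\label{as:bounded}
The clean samples and the outputs of all denoisers lie in $[-U,U]^m$.
\end{assumption}

The loss $\ell_\theta(x,t,y)=\|f(x,t;\theta)-y\|^2$ therefore lies in $[0,4mU^2]$. Write $(\X_t,t,\X_0)$ for a generic example, and define
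\begin{align*}
\Lh(\theta)&=\frac1{NK}\sum_{n,k}\ell_\theta(\Z_{n,k}),
& L(\theta)&=\E\,\ell_\theta(\X_t,t,\X_0),\\
R(\theta)&=\E\|f(\X_t,t;\theta)-\E[\X_0\mid \X_t,t]\|^2,
& V&=\E\|\X_0-\E[\X_0\mid \X_t,t]\|^2 .
\end{align*}
Here $R$ is the generalization error, and $V$ is Ma's $\E[\mathcal{V}(\cS_0)]$. Since $\X_0-\E[\X_0\mid\X_t,t]$ is orthogonal to every square-integrable function of the input,
\begin{equation}\label{eq:pyth}
L(\theta)=R(\theta)+V .
\end{equation}
Let $\theta^*$ minimize $R$, and put $\Delta_b^2=R(\theta^*)$. With independent fair signs $\xi_{n,k}$, Ma's Rademacher complexity is
\[
\Rad=\E\sup_{\theta}\frac1{NK}\sum_{n,k}\xi_{n,k}\,\ell_\theta(\Z_{n,k}).
\]
We use only that $\Rad\ge0$, which holds because the sum has mean zero for each fixed $\theta$.

\section{Bootstrapping Diffusion}\label{sec:boot}

Ma's method first trains denoisers $f_1,\dots,f_I$ on linear views $A_1x,\dots,A_Ix$ of separate data. This stage is independent of $\cS$, and we condition on its outcome. It produces a fixed function $g(x,t)=\sum_i B_if_i(A_ix,t)$, where the matrices $B_i$ combine the views. The second stage fits a residual network $f_0$ on $\cS$, and the final denoiser is
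\begin{equation}\label{eq:residual}
f(x,t;\theta)=g(x,t)+f_0(x,t;\theta).
\end{equation}
Assumption~\ref{as:bounded} and the quantities $\Lh$, $R$, $\Delta_b$, $\Rad$ then refer to~\eqref{eq:residual}, while the cover is a cover of the residual networks. As in Ma's analysis, training minimizes $\Lh$, and regularization enters through the choice of $\Theta$.

\section{Theoretical Analysis}

We first state our bound and then the two theorems of \citet{ma} that follow from it. Assumptions~\ref{as:cover} and~\ref{as:bounded} are in force throughout this section.

\subsection{Generalization error bound for general denoisers}

\begin{theorem}\label{thm:main}
Let $\rho,\gamma>0$. Outside an event of probability at most
\begin{equation}\label{eq:prob}
\cN\exp\left(\frac{-2\rho^2NK}{(64+16K)m^2U^4}\right)+\exp\left(\frac{-\gamma^2N}{16m^2U^4}\right),
\end{equation}
every minimizer $\widehat\theta$ of $\Lh$ satisfies
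\begin{equation}\label{eq:main}
R(\widehat\theta)\le\Big(\sqrt{V+\Delta_b^2}+2\epsilon\Big)^2-V+\rho+2\gamma .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}[Theorem~3 of \citealp{ma}]\label{thm:general}
Let $\Delta_v,\rho,\gamma>0$. Outside an event of probability at most
\begin{equation}\label{eq:maprob}
\begin{split}
&\exp\left(\frac{-2\Delta_v^2NK}{(64+16K)m^2U^4}\right)
+\cN\exp\left(\frac{-2\rho^2NK}{(64+16K)m^2U^4}\right)\\
&\qquad+\exp\left(\frac{-\gamma^2N}{32m^2U^4(1+1/K)}\right),
\end{split}
\end{equation}
every minimizer $\widehat\theta$ of $\Lh$ satisfies
\begin{equation}\label{eq:ma}
R(\widehat\theta)\le\left(\sqrt{\Big(\sqrt{V+\Delta_b^2+\Delta_v^2}+\epsilon\Big)^2+\rho+2\Rad+\gamma}+\epsilon\right)^2+2\Rad+\gamma-V .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ma}.
\end{proof}

\subsection{Generalization error bound for residual denoisers}

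\begin{theorem}[Theorem~4 of \citealp{ma}]\label{thm:residual}
Theorem~\ref{thm:general} holds in the setting of Section~\ref{sec:boot}, with $\cN$ the size of the cover of the residual networks. It also holds with $V$ replaced by
\[
V_g=\E\|\E[\X_0\mid\X_t,t]+g(\X_t,t)-\X_0\|^2,
\]
which is the variance term as defined in Appendix~J of \citet{ma}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ma}.
\end{proof}

\section{Conclusion and Future Work}

Both generalization bounds for bootstrapping diffusion follow from one application of the cover to a mixed sample. The covering number alone controls the estimation error, and the Rademacher term can be deleted. For the different setting of sample-dependent covers whose size is bounded in the worst case, Proposition~\ref{prop} gives the same bounds with $2\rho$ in place of $\rho$. We do not know whether that factor of two is needed.

\appendix
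\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{An auxiliary lemma}\label{app:aux}

In Appendices~\ref{app:aux} and~\ref{app:main} we divide the norm and $\epsilon$ by $2\sqrt m\,U$, and we divide $\rho$ and $\gamma$ by $4mU^2$. Then $0\le\ell_\theta\le1$, inequality~\eqref{eq:main} keeps its form, and~\eqref{eq:prob} becomes
\[
\cN e^{-2\kappa\rho^2}+e^{-N\gamma^2},\qquad\text{where }\kappa=\frac{NK}{K+4}.
\]
We use Hoeffding's lemma \citep{hoeffding}: if $Y$ takes values in an interval of length $a$, then $\E e^{\lambda Y}\le e^{\lambda\E Y+\lambda^2a^2/8}$ for every real $\lambda$.

\begin{lemma}\label{lem}
Fix $0<s<1/2$ and $\rho>0$. With probability at least $1-\cN e^{-2\kappa\rho^2}$,
\[
L(\theta)\le\frac{\Lh(\theta)}{1-2s}+\frac{2\epsilon^2}{s}+\rho\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

\begin{proof}
For $c\in\cC$, define $h_c=\min\{1,\ell_c/(1-s)\}$ and $D_{\theta,c}=\|f(\cdot\,;\theta)-f(\cdot\,;c)\|^2$. By Cauchy--Schwarz, $\|u+v\|^2/(p+s)\le\|u\|^2/p+\|v\|^2/s$ for $p>0$. The choices $p=1-s$ and $p=1-2s$ give
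\[
\ell_\theta\le\frac{\ell_c}{1-s}+\frac{D_{\theta,c}}s,
\qquad
\frac{\ell_c}{1-s}\le\frac{\ell_\theta}{1-2s}+\frac{D_{\theta,c}}s .
\]
Since also $\ell_\theta\le1$, we have pointwise
\begin{equation}\label{eq:sandwich}
\ell_\theta-\frac{D_{\theta,c}}s\;\le\;h_c\;\le\;\frac{\ell_\theta}{1-2s}+\frac{D_{\theta,c}}s .
\end{equation}

\emph{The mixed sample.} Write $j=(n,k)$ and $M=NK$. Draw $M$ copies $\Z'_j$ of a generic example and $M$ fair signs $\xi_j$, independently of each other and of $\cS$. Let $\W_j=\Z'_j$ if $\xi_j=1$, and $\W_j=\Z_j$ if $\xi_j=-1$. Define
\[
T_c=\frac1M\sum_j\xi_j\big(2h_c(\W_j)-1\big),
\qquad
G=\E\Big[\max_{c\in\cC}T_c\;\Big|\;\cS\Big].
\]
In both $(\Z_j)$ and $(\W_j)$, the times have law $\tau^{\otimes M}$. Given the times, the noisy vectors have a strictly positive joint density, because they are a mixture of nondegenerate Gaussians. The two tuples of inputs thus have the same null sets, so Assumption~\ref{as:cover} applies to $(\W_j)$.

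Hence, almost surely, every $\theta$ has a center $c$ with $\frac1M\sum_jD_{\theta,c}(\W_j)\le\epsilon^2$. For this center, use the left half of~\eqref{eq:sandwich} where $\xi_j=1$ and the right half where $\xi_j=-1$. This gives
\[
\max_{c\in\cC}T_c\ge\frac2M\sum_{j:\,\xi_j=1}\ell_\theta(\Z'_j)-\frac2M\sum_{j:\,\xi_j=-1}\frac{\ell_\theta(\Z_j)}{1-2s}-\frac{2\epsilon^2}s-\frac1M\sum_j\xi_j .
\]
Now fix $\cS$ and average over the $\xi_j$ and $\Z'_j$. For almost every $\cS$,
\begin{equation}\label{eq:lower}
G\ge L(\theta)-\frac{\Lh(\theta)}{1-2s}-\frac{2\epsilon^2}s\qquad\text{for all }\theta\in\Theta .
\end{equation}

\emph{The tail of $G$.} Fix $c$. Given $\X_{1,0},\dots,\X_{N,0}$, the terms $\xi_j(2h_c(\W_j)-1)$ are independent and lie in $[-1,1]$. The term with $j=(n,k)$ has conditional mean
\[
\mu_n=\E h_c(\Z_{n,1})-\E[h_c(\Z_{n,1})\mid\X_{n,0}].
\]
The $\mu_n$ are independent, have mean zero, and lie in an interval of length $1$. Applying Hoeffding's lemma first conditionally and then to the $\mu_n$, we get
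\[
\E e^{\lambda T_c}\le e^{\lambda^2/(2M)}\,\E e^{(\lambda/N)\sum_n\mu_n}\le e^{\lambda^2/(2M)+\lambda^2/(8N)}=e^{\lambda^2/(8\kappa)} .
\]
For $\lambda>0$, Jensen's inequality gives $\E e^{\lambda G}\le\sum_c\E e^{\lambda T_c}\le\cN e^{\lambda^2/(8\kappa)}$. Markov's inequality with $\lambda=4\kappa\rho$ yields $\Pr(G>\rho)\le\cN e^{-2\kappa\rho^2}$. Together with~\eqref{eq:lower}, this proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $r=\sqrt{L(\theta^*)}$ and $b=r+\gamma$. The averages $Y_n=\frac1K\sum_k\ell_{\theta^*}(\Z_{n,k})$ are independent, lie in $[0,1]$, and have mean $r^2$. Take $\lambda=\gamma/b$. By convexity,
\[
\E e^{\lambda Y_n}\le1+(e^\lambda-1)r^2\le1+\gamma r\le e^{\gamma r}.
\]
The middle step is trivial if $r=0$, and otherwise follows from $e^\lambda\le1/(1-\lambda)=1+\gamma/r$. Markov's inequality now gives
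\[
\Pr\big(\Lh(\theta^*)>b^2\big)\le e^{N(\gamma r-\lambda b^2)}=e^{-N\gamma^2}.
\]

Apply Lemma~\ref{lem} with the nonrandom value $s=\epsilon/(b+2\epsilon)$, for which $1-2s=b/(b+2\epsilon)$. Outside an event of probability at most $\cN e^{-2\kappa\rho^2}+e^{-N\gamma^2}$, we have $\Lh(\widehat\theta)\le\Lh(\theta^*)\le b^2$ and
\[
L(\widehat\theta)\le b(b+2\epsilon)+2\epsilon(b+2\epsilon)+\rho=(r+2\epsilon+\gamma)^2+\rho .
\]
Since $L\le1$ and $x\mapsto\min\{1,x^2\}$ is $2$-Lipschitz,
\[
L(\widehat\theta)\le\min\{1,(r+2\epsilon+\gamma)^2\}+\rho\le(r+2\epsilon)^2+2\gamma+\rho .
\]
By~\eqref{eq:pyth}, $L(\widehat\theta)=R(\widehat\theta)+V$ and $r^2=V+\Delta_b^2$, so this is~\eqref{eq:main}.
\end{proof}

\section{Proof of Theorems~\ref{thm:general} and~\ref{thm:residual}}\label{app:ma}

\begin{proof}
The probability~\eqref{eq:prob} is at most~\eqref{eq:maprob}, term by term. For $x,y\ge0$, expanding the square shows that $(\sqrt{x^2+y}+\epsilon)^2\ge(x+\epsilon)^2+y$. So the right side of~\eqref{eq:ma} is at least
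\[
\Big(\sqrt{V+\Delta_b^2+\Delta_v^2}+2\epsilon\Big)^2-V+\rho+2\gamma+4\Rad ,
\]
which is at least the right side of~\eqref{eq:main}. This proves Theorem~\ref{thm:general}.

Adding the fixed function $g$ does not change $d$. A cover of the residual networks is therefore a cover of the denoisers~\eqref{eq:residual}, and Theorems~\ref{thm:main} and~\ref{thm:general} apply to them. Finally, orthogonality gives $V_g=V+\E\|g(\X_t,t)\|^2\ge V$. The right side of~\eqref{eq:main} equals $\Delta_b^2+4\epsilon\sqrt{V+\Delta_b^2}+4\epsilon^2+\rho+2\gamma$, which increases with $V$. So~\eqref{eq:main} holds with $V_g$ in place of $V$, and the comparison above gives~\eqref{eq:ma} with $V_g$.
\end{proof}

\section{Additional discussion on the covering assumption}

This appendix concerns centers that depend on the sample. A worst-case bound on their number suffices, at the cost of one constant.

\begin{proposition}\label{prop}
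In place of Assumption~\ref{as:cover}, suppose that every tuple of $NK$ inputs admits an $\epsilon$-cover in its own empirical distance, with at most $\cN$ measurably chosen centers. Then Theorems~\ref{thm:main}--\ref{thm:residual} hold with the same probabilities and with $2\rho$ in place of $\rho$ in~\eqref{eq:main} and~\eqref{eq:ma}.
\end{proposition}

\begin{proof}
In the proof of Lemma~\ref{lem}, let $(\Z'_j)$ be an independent copy of $\cS$, and use the cover attached to the inputs of $\W=(\W_j)$. Inequality~\eqref{eq:lower} is unchanged.

For any $n$, exchanging the rows $\Z_{n,\cdot}$ and $\Z'_{n,\cdot}$ while negating $\xi_{n,\cdot}$ preserves the joint law and leaves $\W$ fixed. Thus the law of $(\W,\xi)$ does not change if each row $\xi_{n,\cdot}$ is multiplied by a new independent fair sign $\eta_n$. Given $(\W,\xi)$, the cover is fixed, and each modified $T_c$ has the form $\frac1N\sum_n\eta_na_n$ with $|a_n|\le1$. Hoeffding's lemma and Jensen's inequality give $\E e^{\lambda G}\le\cN e^{\lambda^2/(2N)}$. Hence
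\[
\Pr(G>2\rho)\le\cN e^{-2N\rho^2}\le\cN e^{-2\kappa\rho^2}.
\]
Appendices~\ref{app:main} and~\ref{app:ma} then apply as before.
\end{proof}

In contrast, $\cN$ in Theorem~\ref{thm:general} cannot be taken to be the covering number of the realized sample.

\begin{example}\label{ex}
Take $m=1$, $U=1/2$, $K=10^4$, and a constant noise level $\sigma$. Let $p_0$ be uniform on a set $Q$ of $100N$ points in $[0.4,0.5)$, and let $q(x)$ be the point of $Q$ nearest to $x$. For $A\subset Q$ with $|A|\le N$, put $f_A(x)=q(x)$ if $q(x)\in A$, and $f_A(x)=-1/2$ otherwise. Let $\mathcal{F}$ consist of these functions and the constant $1/2$.

Fix $N$ and let $\sigma\to0$. With probability $1-o(1)$, we have $q(\X_{n,k})=\X_{n,0}$ for all $n,k$. On this event, every minimizer of $\Lh$ is some $f_A$ with zero training loss, and $\mathcal{F}$ has at most $2^N+1$ distinct restrictions to the inputs. The losses on this event do not depend on $k$, so $\Rad\le K^{-1/2}+o(1)$. Moreover $V=o(1)$, the constant function gives $\Delta_b^2\le0.01$, and every $f_A$ has generalization error at least $0.99\cdot0.9^2-o(1)>0.8$.

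Choose $\rho=0.7$ and $\Delta_v^2=\gamma=0.01$. For small $\epsilon$ and $\sigma$, the right side of~\eqref{eq:ma} is below $0.79$, so~\eqref{eq:ma} fails with probability close to one. Yet~\eqref{eq:maprob} with $\cN\le2^N+1$ tends to zero as $N\to\infty$, because $2\rho^2K/(K+4)>\log2$.

On the same event, $\sup_\theta|L(\theta)-\Lh(\theta)|>0.8$, while $2\Rad+\gamma\le0.03+o(1)$. For large $N$, this contradicts the uniform deviation bound in Appendix~G of \citet{ma}.
\end{example}

\end{document}
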